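# Sparse Channel Tracking with SPARLS: A Square-Root Barrier Under the Step-Size Condition and a Linear Barrier in Mean Square

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the prediction error guarantee of Babadi and Tarokh for the SPARLS filter can be improved when the channel drifts. The channel is an $M$-tap random walk with increment covariance $\Delta$, probed by a real white Gaussian sequence. The filter makes $K$ iterations per sample. We first prove that, under the usual step-size condition and for $K=o(M)$, no forgetting factor or threshold brings the excess prediction error below the order $\sqrt{M/K}\,\mathrm{Tr}(\Delta)$, even if only one tap is active. For sufficiently sparse channels and low noise, an explicit tuning attains this order in the steady state, in probability. In mean square, every constant tuning has steady-state error at least $M\,\mathrm{Tr}(\Delta)/20$ for large $M$. Finally, for large $M$ and memories between $\log^2M$ and $M^{0.9}$, all step sizes between $13/M$ and $1$ cause almost sure divergence.

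### Keywords

Sparse system identification, tracking, lower bounds, Lyapunov exponents

## 1. INTRODUCTION

An adaptive filter always trails the system that it tracks. When anomalies are detected by thresholding the prediction error, this lag is part of the background against which they must be seen. For Recursive Least Squares (RLS), the classical lag error is proportional to the memory of the filter [6], which is ordinarily at least the number $M$ of taps.

A channel with $L\ll M$ active taps can be identified from far fewer than $M$ samples. The SPARLS algorithm [1] exploits this by making $K$ Expectation-Maximization (EM) iterations per sample on an $\ell_1$-regularized cost, typically with $K=1$. Babadi and Tarokh [2] bound its excess prediction error for a random-walk channel by a quantity proportional to $L$ rather than $M$, and use it to detect anomalies. Their bound has no lag term, and their probability estimates need a memory of order $M^2\log M$. One would hope that a sharper analysis permits a memory, and hence a lag, of about $L\log M$ samples.

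In this paper, we show that this is impossible for fixed $K$ and $L$ under the step-size condition of the algorithm. At low noise, the optimal lag has order $\sqrt{M/K}$. We also give a linear lower bound in mean square for every constant tuning, and prove divergence for a wide range of larger step sizes.

Two earlier studies of tracking with few iterations are closest to ours. Balavoine, Rozell and Romberg [3] prove upper bounds for streaming soft-thresholding with a fixed restricted-isometry matrix and bounded noise. Madden, Becker and Dall'Anese [9] prove lower bounds for online first-order methods on adversarial strongly convex costs, in terms of the condition number. Neither treats costs built from one random sample at a time, with a memory chosen by the user. For the Least Mean Squares (LMS) filter, it is known that the delay line affects mean-square stability [5], and that mean-square and almost sure behavior can differ [11].

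Section 2 fixes the model. Section 3 states and discusses the results, Section 4 gives an example, and Section 5 concludes. The proofs are in the Appendix.

## 2. ADAPTIVE TRACKING OF A SPARSE CHANNEL

### 2.1 Tracking Setup

Let $x(n)$, $n\in\mathbb Z$, be i.i.d. $\mathcal N(0,1)$, and let $\mathbf x_n:=[x(n),\dots,x(n-M+1)]^T$. The channel and the observations are

$$w_n=w_{n-1}+\delta_n,\qquad d_n=\mathbf x_n^Tw_n+\eta_n .$$

Here $\delta_n\sim\mathcal N(0,\Delta)$ and $\eta_n\sim\mathcal N(0,\sigma^2)$ are i.i.d. sequences, independent of each other and of the input, and $w_0$ is deterministic. We assume $\sigma>0$ and $q:=\mathrm{Tr}(\Delta)>0$. The channel is *$L$-sparse* if $w_0$ and the $\delta_n$ are supported on a fixed set $S$ of $L$ taps, unknown to the filter.

### 2.2 The SPARLS recursion

For a forgetting factor $\lambda\in[0,1)$, let $N:=1/(1-\lambda)$ be the memory, and let

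$$C_n:=\sum_{i\le n}\lambda^{n-i}\mathbf x_i\mathbf x_i^T,\qquad b_n:=\sum_{i\le n}\lambda^{n-i}d_i\mathbf x_i,\qquad B_n:=I-\mu C_n .$$

These statistics do not involve the estimate. We take them in their steady state, so the sums run over the infinite past.

Starting from any deterministic $\hat w_0$, SPARLS obtains $\hat w_n$ from $\hat w_{n-1}$ by applying

$$v\mapsto \mathsf{ST}_\tau(B_nv+\mu b_n)$$

$K$ times, where $\mathsf{ST}_\tau$ is elementwise soft-thresholding. In the notation of [2], the step size is $\mu=\alpha^2/\sigma^2>0$ and the threshold is $\tau=\gamma\alpha^2\ge0$.

Let $e_n:=w_n-\hat w_n$. Equations (18)–(20) of [2] measure the prediction error by $\|e_{n-1}\|^2+q+\sigma^2$, its value for a regressor independent of the estimate. We adopt this measure and study the normalized excess error

$$\mathcal E_n:=\|e_n\|^2/q .$$

Our analysis of $e_n$ makes no independence assumption on successive regressors.

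The error changes by $e\mapsto e+\delta_n$ when sample $n$ arrives. Each EM iteration then acts by

$$e\mapsto B_ne-\mu g_n+\tau s,\qquad \|s\|_\infty\le1, \tag{1}$$

where $s_j$ is the sign of the new estimate's $j$th entry whenever that entry is nonzero, and

$$g_n:=b_n-C_nw_n=\sum_{i\le n}\lambda^{n-i}\eta_i\mathbf x_i-\sum_{k\le n}\lambda^{n-k+1}C_{k-1}\delta_k . \tag{2}$$

The EM derivation in [1] requires $\mu\|C_n\|\le1$. The contraction argument in [2] requires $\mu\|C_n\|<2$. For $0<\theta<2$, we therefore define the *step-size condition* as the event

$$\mathcal G_n:=\{\mu\|C_i\|\le\theta\ \text{ for all } n-M<i\le n\}.$$

In asymptotic statements $M\to\infty$, and parameters not declared fixed may depend on $M$.

## 3. LIMITS ON THE PREDICTION ERROR

### 3.1 Main Results

The first proposition holds for every $\lambda,\mu,\tau,\sigma$ and $\Delta$, and in particular for one active tap.

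**PROPOSITION 3.1.** *Let $1\le T\le M\le n$ be integers and let $r>0$. Then*

$$\mathbb P\big(\mathcal G_n\cap\{\mathcal E_n\le r\}\big)\le\Big(\frac{16KT^2}{(2-\theta)M}+5\sqrt{\frac rT}\Big)^{1/2}+\exp(-M/16).$$

*If $\theta$ is fixed, $K=o(M)$ and $r=o(\sqrt{M/K})$, this probability tends to zero, uniformly in $n\ge M$ and all other parameters.*

PROOF. See Appendix A. □

Next, we show that this order is attained.

**PROPOSITION 3.2.** *Fix $0<a<\theta<2$ and $0<\varepsilon\le1$. Let the channel be $L$-sparse with $KL^4\le M^{1-\varepsilon}$. Choose*

$$\mu=\frac aM,\qquad N=\sqrt{\frac M{aK}},\qquad \tau=\mu N\sqrt{Lq}\,M^{\varepsilon/10},$$

*and suppose that $\sigma^2\le Nq$. There is a stationary Gaussian sequence $p_n\sim\mathcal N(0,V\Delta)$, with*

$$V=\Big(\frac54+o(1)\Big)\sqrt{\frac M{aK}},$$

*such that, for every initial estimate,*

$$\liminf_{n\to\infty}\ \mathbb P\big(\mathcal G_n\cap\{\|e_n-p_n\|^2\le M^{-\varepsilon/10}Nq\}\big)=1-o(1).$$

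PROOF. See Appendix B. □

In mean square, the lower bound is larger and needs no step-size condition. Below, $M_0$ is an absolute constant.

**PROPOSITION 3.3.** *If $M\ge M_0$, then for every $\lambda,\mu,\tau,K,\sigma$ and $\Delta$,*

$$\liminf_{n\to\infty}\mathbb E\,\mathcal E_n\ge M/20 .$$

*If moreover $\mu MNK\ge3/2$, then $\mathbb E\,\mathcal E_n$ grows at least exponentially in $n$.*

PROOF. See Appendix C. □

The last two propositions concern the typical error when the step-size condition is dropped.

**PROPOSITION 3.4.** *Let $M\ge M_0$, $\log^2M\le N\le M^{0.9}$ and $13/M\le\mu\le1$. For every $K$, $\tau$ and initial estimate, almost surely*

$$\liminf_{n\to\infty}n^{-1}\log\mathcal E_n>0 .$$

PROOF. See Appendix D. □

**PROPOSITION 3.5.** *Let $K=1$, $N\ge\log^2M$ and $\mu\le1$. Let the channel be $L$-sparse, let $T=\lceil M^{1/5}\rceil$, and let $1\le r=o(M^{1/5}/L)$. For every $\tau$,*

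$$\limsup_{n\to\infty}\ \mathbb P\Big(\max_{n\le i\le n+T}\mathcal E_i\le r\Big)=o(1).$$

PROOF. See Appendix E. □

### 3.2 Discussion

Propositions 3.1 and 3.2 identify $\sqrt{M/K}\,\mathrm{Tr}(\Delta)$ as the optimal error under the step-size condition, for sparse channels at low noise. The square root comes from two competing delays. The stored data are about $N$ samples old. Also, $\|C_n\|\ge\|\mathbf x_n\|^2\approx M$ forces $\mu=O(1/M)$, so an active tap needs at least about $M/(KN)$ samples to respond to those data. Shortening one delay lengthens the other.

The barrier is thus a cost of limiting the iterations. For fixed $L$, fixed $0<c\le1/2$ and low noise, the order $K=M^{1-2c}$ is necessary and sufficient to reach $\mathcal E_n=O(M^c)$ in probability under the step-size condition.

The bound on $\|e_n\|^2$ in Proposition 3.2 of [2] does not depend on $\Delta$, because its Eq. (25) is a guarantee for a constant channel. Our Proposition 3.1 shows that a lag term must be added, and that it cannot be independent of $M$.

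The lag also has a direct meaning for detection. Suppose an anomaly adds a fixed vector $h$ to the channel. By Lemma A.1, under the step-size condition it moves the estimate by only $o(\|h\|)$, in probability, during its first $o(\sqrt{M/K})$ samples.

Propositions 3.2 and 3.3 are compatible. The tuning of Proposition 3.2 has a small typical error but an unbounded mean-square error, caused by rare stretches of input with a nonzero average.

Our lower bounds in probability leave a gap. Some tunings violate the step-size condition but fall outside Proposition 3.4, for example those with $2<\mu M<13$. For these we have only Proposition 3.5, under its hypotheses, and we do not prove the exponent $1/2$. We also do not claim that the constant $5/4$ is optimal.

## 4. A METASTABLE EXAMPLE

For a fixed measurement matrix, sparsity of the iterates permits steps much larger than $2/\|C_n\|$ [3]. In SPARLS such steps can work for a very long time and still fail.

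**PROPOSITION 4.1.** *Fix $0<\varepsilon\le1$. Let the channel be $L$-sparse with $L\le M^{1/4}$. Take*

$$K=1,\qquad N=L^2M^{\varepsilon/3},\qquad \mu=1/N,\qquad \tau=\sqrt{Lq}\,M^{\varepsilon/10},\qquad \hat w_0=w_0,$$

*and suppose that $\sigma^2\le Nq$. There is $c=c(\varepsilon)>0$ such that, with probability $1-o(1)$, $\mathcal E_n\le L^2M^\varepsilon$ for all $1\le n\le\exp(M^c)$. Nevertheless, for each sufficiently large $M$, $\mathcal E_n\to\infty$ almost surely.*

PROOF. Apply Lemma B.2 with $m=0$ and $\kappa=1$, and take a union bound over $n$. This gives $\mathcal E_n\le9M^{\varepsilon/15}N\le L^2M^\varepsilon$. The second claim follows from Proposition 3.4. □

For fixed $L$ and small $\varepsilon$, a simulation of polynomial length would therefore appear to beat the square-root barrier.

## 5. CONCLUSION

We have quantified the lag of SPARLS on a random-walk channel with white Gaussian input. Under the step-size condition, for sufficiently sparse channels and low noise, its optimal order is $\sqrt{M/K}$. In mean square, no constant tuning improves on the order $M$. It remains open whether the square-root bound in probability holds for all step sizes.

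## APPENDIX

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-M^c)$, for some $c>0$ and all large $M$. We use two facts about a polynomial $F$ of degree at most $d$ in independent Gaussian variables. Both extend to $L^2$ limits of such polynomials.

- **Hypercontractivity** [8, Chapters 5–6]. For fixed $d$ and $c>0$, $|F|\le M^c\|F\|_{L^2}$ w.o.p. This also holds for vector-valued $F$.
- **Carbery–Wright** [4]. For scalar $F\ne0$, $\mathbb P(|F|\le u\|F\|_{L^2})\le C\,d\,u^{1/d}$, with $C$ absolute.

### A. PROOF OF PROPOSITION 3.1

We first bound the influence of recent observations, by an energy argument of the kind used for LMS in [7].

**LEMMA A.1.** *Let $1\le T\le M\le n$. Consider two runs with the same inputs and initial estimate, whose observations satisfy $d_i=d_i'$ for $i\le n-T$. On $\mathcal G_n$,*

$$\|\hat w_n-\hat w_n'\|^2\le\frac{\mu K\min(N,T)}{2-\theta}\sum_{i=n-T+1}^n(d_i-d_i')^2 .$$

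PROOF. At a time $i\in(n-T,n]$, let $X$ have rows $\lambda^{(i-k)/2}\mathbf x_k^T$ and let $y$ have entries $\lambda^{(i-k)/2}(d_k-d_k')$, for $k\le i$. Then $C_i=X^TX$ and $b_i-b_i'=X^Ty$.

Let $z$ be the difference of the iterates and let $f:=Xz-y$. Soft-thresholding is nonexpansive, so the next difference $z'$ satisfies

$$\|z'\|^2\le\|z-\mu X^Tf\|^2\le\|z\|^2-(2-\theta)\mu\|f\|^2-2\mu f^Ty\le\|z\|^2+\frac{\mu\|y\|^2}{2-\theta}.$$

Sum over the $KT$ iterations, starting from $z=0$. Each $(d_k-d_k')^2$ enters the sum of the $\|y\|^2$ with weight at most $K\min(N,T)$. □

Put $m:=n-T$ and $h:=w_n-w_m\sim\mathcal N(0,T\Delta)$. The Gaussian bridge $(w_{m+k}-w_m-\frac kTh)_{1\le k\le T}$ is independent of $h$. Form a second run by replacing $h$ with an independent copy $h'$, keeping the bridge, the earlier channel, the inputs and the noise. The errors $e_n,e_n'$ are conditionally i.i.d. given the retained variables, which determine $\mathcal G_n$.

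With $z:=\hat w_n-\hat w_n'$, we have

$$e_n-e_n'=h-h'-z,\qquad d_{m+k}-d_{m+k}'=\tfrac kT\,\mathbf x_{m+k}^T(h-h').$$

Lemma A.1 gives

$$\mathbb E\big[\|z\|^2\mathbf 1_{\mathcal G_n}\mid h,h'\big]\le\beta\|h-h'\|^2,\qquad \beta:=\frac{\mu K\min(N,T)}{2-\theta}\sum_{k=1}^T\frac{k^2}{T^2}. \tag{3}$$

If both errors have squared norm at most $rq$, then $\|z\|>\|h-h'\|/2$ or $\|h-h'\|^2\le16rq$.

A nonnegative combination $F$ of squared centered Gaussians with $\mathbb EF=1$ satisfies $\mathbb E\exp(-sF)\le(1+2s)^{-1/2}$. Chernoff's bound with $s=1/(2u)$ gives $\mathbb P(F\le u)\le\sqrt{\mathrm e u}$. Since $\mathbb E\|h-h'\|^2=2Tq$, Jensen's and Markov's inequalities yield

$$\mathbb P(\mathcal G_n,\ \mathcal E_n\le r)^2\le\mathbb P(\mathcal G_n,\ \mathcal E_n\le r,\ \mathcal E_n'\le r)\le4\beta+\sqrt{8\mathrm e\,r/T}.$$

If $\mu\le4/M$, then $\beta\le4KT^2/((2-\theta)M)$, and the bound follows. If $\mu>4/M$, then $\mathcal G_n$ implies $\|\mathbf x_n\|^2\le M/2$, which has probability at most $\exp(-M/16)$. For the last claim, choose $T$ with $r=o(T)$ and $T=o(\sqrt{M/K})$. □

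The same coupling gives $\mathbb E\|e_n\|^2\ge\frac12\mathbb E\|e_n-e_n'\|^2$. By (3) and the triangle inequality in $L^2$,

$$\mathbb E\,\mathcal E_n\ge T\Big(\sqrt{\mathbb P(\mathcal G_n)}-\sqrt\beta\Big)_+^2 . \tag{4}$$

### B. PROOF OF PROPOSITION 3.2

We locate the spectrum of $C_n$, construct one sparse run, and show that other runs are attracted to it. The first lemma uses the symbol bound for Toeplitz matrices, as in [10].

**LEMMA B.1.** *Let $1<N\le M^{0.9}$ and $P:=\lceil10N\log M\rceil$. Let $\nu_0\ge\nu_1\ge\cdots$ be the eigenvalues of $C_n':=\sum_{k=0}^{P-1}\lambda^k\mathbf x_{n-k}\mathbf x_{n-k}^T$. Then w.o.p.*

$$\|C_n-C_n'\|\le M^{-7},\qquad |\nu_k-M\lambda^k|\le M^{0.96}\lambda^k\quad(k<P).$$

PROOF. The first claim follows from $C_n-C_n'=\lambda^PC_{n-P}$, $\lambda^P\le M^{-10}$, and $\mathrm{Tr}\,C_{n-P}\le M^3$ w.o.p.

Let $y_i:=x(n-i)$ for $0\le i\le M+P-2$, and $y_i:=0$ otherwise. Let $Y:=(y_{k+j})$, with $0\le k<P$ and $0\le j<M$. Letting $j$ range over $\mathbb Z$ adds two Hankel blocks $H_1,H_2$, each built from at most $P$ inputs. Hence

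$$YY^T=(r_{k-l})_{k,l}-H_1H_1^T-H_2H_2^T,\qquad r_d:=\sum_iy_iy_{i+d}.$$

The norm of a Toeplitz or Hankel matrix is at most the supremum of its symbol. By Bernstein's inequality, a symbol of degree below $P$ has supremum at most twice its maximum over $8P$ equally spaced points.

The $r_d$, $d\ge0$, are uncorrelated with variances $O(M)$. At each point, the symbol of $(r_{k-l})-MI$ therefore has $L^2$ norm $O(\sqrt{PM})$. Each Hankel symbol has $L^2$ norm at most $\sqrt P$. Hypercontractivity gives $\|YY^T-MI\|\le M^{0.96}$ w.o.p.

Finally, $\nu_0,\dots,\nu_{P-1}$ are the eigenvalues of $D^{1/2}YY^TD^{1/2}$, where $D=\mathrm{diag}(\lambda^k)$. This matrix lies between $(M-M^{0.96})D$ and $(M+M^{0.96})D$. □

Let $\kappa:=\mu N$, $\varrho:=(1-\kappa)^K$ and $\bar\delta_n:=\sum_{k\le n}\lambda^{n-k+1}\delta_k$. Define a reference process by $p\mapsto p+\delta_n$ when sample $n$ arrives, followed by $K$ iterations of

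$$p\mapsto(1-\kappa)p+\kappa\bar\delta_n .$$

For $0<\kappa\le1$, its stationary solution is

$$p_n=\sum_{k\ge0}\phi_k\delta_{n-k},\qquad \phi_k=\varrho^{k+1}+(1-\varrho)\sum_{j=0}^k\varrho^j\lambda^{k-j+1}. \tag{5}$$

**LEMMA B.2.** *Fix $0<\varepsilon\le1$ and put $t:=M^{\varepsilon/30}$. Let the channel be $L$-sparse, and suppose*

$$L^2t^{10}\le N\le M,\qquad \sigma^2\le Nq,\qquad \frac1{KN}\le\kappa\le1,\qquad \tau=\kappa t^3\sqrt{Lq}.$$

*For large $M$, there is a stationary sequence of events $\mathcal H_i$, each holding w.o.p., with the following property. On $\mathcal H_{m+1}\cap\dots\cap\mathcal H_n$ we have $\|p_m\|\le t\sqrt{Nq}$ and $\|p_n\|\le2t\sqrt{Nq}$. Moreover, every run with $\hat w_m$ supported on $S$ and $\|e_m-p_m\|\le t\sqrt{Nq}$ satisfies*

$$\|e_n-p_n\|\le\max\{\|e_m-p_m\|,\ 2t^{-2}\sqrt{Nq}\}.$$

PROOF. For fixed $v$, the entry $(C_iv)_j$ is a quadratic form in the inputs, whose matrix has squared Frobenius norm at most $N\|v\|^2$. Thus

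$$\mathbb E\big((C_i-NI)v\big)_j^2\le2N\|v\|^2. \tag{6}$$

By (2), each entry of $\tilde g_i:=g_i+N\bar\delta_i$ has second moment at most $\sigma^2N+2N^2q\le3N^2q$. Since $\varrho\le\exp(-1/N)$, Young's inequality in (5) gives $\mathbb E\|p_i\|^2\le4Nq$.

Let $\mathcal H_i$ be the event that

$$\|p_{i-1}\|,\|\delta_i\|,\|\bar\delta_i\|\le t\sqrt{Nq},\qquad \max_{j,k}|(C_i-NI)_{jk}|\le t\sqrt N,\qquad \|\tilde g_i\|_\infty\le tN\sqrt q .$$

It holds w.o.p. by hypercontractivity. Each intermediate value of $p$ is a convex combination of $p_{i-1}+\delta_i$ and $\bar\delta_i$, so its norm is at most $2t\sqrt{Nq}$.

We now induct over the EM iterations. Suppose the estimate is supported on $S$ and $\|e-p\|\le t\sqrt{Nq}$. Equation (1) reads

$$e'=(1-\kappa)e+\kappa\bar\delta_i-f+\tau s,\qquad f:=\mu\big[(C_i-NI)e+\tilde g_i\big].$$

Since $\|e\|_1\le3t\sqrt{LNq}$, we have $\|f\|_\infty\le4\kappa t^2\sqrt{Lq}\le\tau$. Outside $S$, the argument of $\mathsf{ST}_\tau$ equals $f$. The new estimate is therefore supported on $S$, and

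$$\|e'-p'\|\le(1-\kappa)\|e-p\|+2\tau\sqrt L\le(1-\kappa)\|e-p\|+2\kappa t^{-2}\sqrt{Nq}.$$

The arrival of a sample leaves $e-p$ unchanged, which completes the induction. □

The tuning of Proposition 3.2 satisfies the hypotheses of both lemmas, with $K\kappa=1/N$. In (5), $\phi_{\lfloor sN\rfloor}\to(1+s)\exp(-s)$. Also $0\le\phi_k\le(1+s)\exp(-s)$ at $s=(k+1)/N$. By dominated convergence,

$$\frac VN=\frac1N\sum_k\phi_k^2\longrightarrow\int_0^\infty(1+s)^2\exp(-2s)\,ds=\frac54 .$$

**LEMMA B.3.** *For the tuning of Proposition 3.2, w.o.p. the following hold on a given block of $M^{10}$ samples. At every time $i$ in the block, $\mu\|C_i\|\le\theta$. Across the block, the distance between any two runs with the same data is multiplied by at most $\exp(-M/2)$.*

PROOF. The first claim follows from Lemma B.1. Divide the block into sub-blocks of $J:=M^3$ samples. On each, the entries of $\sum_i\mathbf x_i\mathbf x_i^T-JI$ have $L^2$ norm at most $\sqrt{2J}$. So w.o.p. $\sum_i\mathbf x_i\mathbf x_i^T\succeq\frac J2I$ on every sub-block.

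Soft-thresholding is firmly nonexpansive. Successive differences $z,z'$ of two runs therefore satisfy

$$\|z\|^2-\|z'\|^2\ge(2-\theta)\mu z^TC_iz+\|B_iz-z'\|^2 .$$

Call the left side the loss. Then $\|z-z'\|^2$ is $O(1)$ times the loss, and $(\mathbf x_i^Tz)^2\le z^TC_iz$ is $O(M)$ times the loss.

Let $z_0$ be the difference at the start of a sub-block, and let $\Lambda$ be its total loss. By Cauchy–Schwarz, $\|z-z_0\|^2=O(KJ\Lambda)$ throughout the sub-block. Since $\|\mathbf x_i\|^2\le\|C_i\|=O(M)$,

$$\tfrac J2\|z_0\|^2\le\sum_i(\mathbf x_i^Tz_0)^2=O(M\Lambda+MKJ^2\Lambda).$$

As $K\le M$, this gives $\Lambda\ge M^{-6}\|z_0\|^2$. There are $M^7$ sub-blocks, so the squared distance is multiplied by at most $\exp(-M)$. □

It remains to handle the rare bad blocks of an infinite run. Call a block *good* if the conclusions of Lemma B.3 and all its events $\mathcal H_i$ hold. On a good block $(m,m']$, comparison with the run started at $w_m-p_m$ gives

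$$\|e_{m'}-p_{m'}\|\le\exp(-M/2)\|e_m-p_m\|+2t^{-2}\sqrt{Nq}. \tag{7}$$

In particular, $\|e_{m'}\|\le\exp(-M/2)\|e_m\|+M\sqrt q$. So $U:=\log^+(\|e\|/(2M\sqrt q))$ satisfies $U_{m'}\le(U_m-1)_+$ on good blocks.

On any block, (1) shows that $U$ increases by at most

$$H:=\sum_{m<i\le m'}\Big[\log\Big(1+\frac{\|\delta_i\|}{\sqrt q}\Big)+K\log\Big(1+\mu\|C_i\|+\frac{\mu\|g_i\|+\tau\sqrt M}{\sqrt q}\Big)\Big],$$

and $\mathbb EH^2\le M^{O(1)}$. Put $G:=(1+H)\mathbf 1\{\text{block not good}\}$. Then $\mathbb EG=o(1)$, and on every block

$$U_{m'}\le(U_m+G-1)_+ . \tag{8}$$

Number the blocks $0,1,2,\dots$ backward from time $n$. The variables $G_k$ are stationary. By the maximal ergodic inequality, with probability at least $1-2\mathbb EG$ we have $\sum_{k=1}^lG_k\le l/2$ for every $l$.

Let $k^*$ index the earliest block that starts at a nonnegative time, and let $U^*$ be the value of $U$ at its start. That time lies in $[0,M^{10})$, so $\mathbb P(U^*>k^*/2)\to0$ as $n\to\infty$.

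Outside these two exceptional events, iterating (8) gives $U=0$ at the start of block $0$. If that block is good, then $\mathcal G_n$ holds, and (7) gives $\|e_n-p_n\|^2\le9t^{-4}Nq\le M^{-\varepsilon/10}Nq$. □

### C. PROOF OF PROPOSITION 3.3

**Small steps.** Suppose $\mu MNK<3/2$, and take $\theta=1.55$. The ratio $\mathrm{Tr}\,C_i/(MN)$ is a convex combination of variables distributed as $\chi^2_M/M$. Its distance from $1$ in $L^4$ is thus $O(M^{-1/2})$. Since $\|C_i\|\le\mathrm{Tr}\,C_i$, a union bound gives $\mathbb P(\mathcal G_n)=1-O(1/M)$.

For $T=\lfloor9M/40\rfloor$, equation (3) gives $\beta\le1/4+O(1/M)$. By (4), $\mathbb E\,\mathcal E_n\ge(9/160-o(1))M\ge M/20$ for all $n\ge M$.

**Large steps.** Suppose $\mu MNK\ge3/2$. We construct an input event whose amplification outweighs its small probability. Here $c>0$ may depend on everything except $n$.

For a block length $J_0$, let

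$$\mathcal Q:=\Big\{y\in\mathbb R^{J_0}:\ \|y\|^2\le J_0/4,\ \ \Big|\sum_iy_i\Big|\le J_0/100\Big\}.$$

By Cramér's theorem and spherical symmetry, its standard Gaussian measure is $\exp(-(\log2-3/8+o(1))J_0)$ as $J_0\to\infty$. Fix an absolute $J_0$ for which this is at least $\exp(-J_0/2)$.

Put $A:=2\sqrt K$. Since $\mathcal Q$ is symmetric, $A\mathbf 1+\mathcal Q$ has measure at least $\exp(-(A^2+1)J_0/2)$. Split $x(1),x(2),\dots$ into blocks of length $J_0$. Let $\mathcal A_n$ be the event that the first $\lceil n/J_0\rceil$ blocks lie in $A\mathbf 1+\mathcal Q$ and that $\mathrm{Tr}\,C_0\le2MN$. Then

$$\mathbb P(\mathcal A_n)\ge c\exp(-(2K+\tfrac12)n). \tag{9}$$

Let $u:=\mathbf 1/\sqrt M$, and let $\mathcal C$ be the cone of vectors $v=\alpha u+v_\perp$ with $\alpha>0$, $v_\perp\perp u$ and $\|v_\perp\|\le\alpha/2$.

**LEMMA C.1.** *Let $M\ge100J_0$. There is a deterministic $m\ge M$, independent of $n$, such that on $\mathcal A_n$, for $m\le i\le n$, the matrix $-B_i$ maps $\mathcal C$ into itself and multiplies the $u$-component by at least $4$.*

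PROOF. For $M\le k\le n$, write $\mathbf x_k=\sqrt M(A_ku+h_k)$ with $h_k\perp u$. A window of $M$ inputs contains at most two incomplete blocks. Hence $A_k\ge0.99A$ and $\|h_k\|\le0.51\le0.26A_k$. For $v\in\mathcal C$, it follows that

$$0.87\sqrt MA_k\alpha\le\mathbf x_k^Tv\le1.13\sqrt MA_k\alpha. \tag{10}$$

Let $\Gamma\alpha$ be the $u$-component of $\mu\sum_{k=M}^i\lambda^{i-k}\mathbf x_k\mathbf x_k^Tv$. The orthogonal component has norm at most $0.26\Gamma\alpha$, and

$$\Gamma\ge0.87\cdot0.99^2\cdot6\,(1-\lambda^{i-M+1}).$$

On $\mathcal A_n$, $\|C_{M-1}\|$ has a deterministic bound. Choose $m$ so that, for $i\ge m$, both $\Gamma\ge5.1$ and $\|\mu\lambda^{i-M+1}C_{M-1}v\|\le0.1\alpha$. Then $-B_iv$ has $u$-component at least $(\Gamma-1.1)\alpha\ge4\alpha$. Its orthogonal component has norm at most $(0.26\Gamma+0.6)\alpha\le(\Gamma-1.1)\alpha/2$. □

Number the iterations at times $m,\dots,n$ by $j=1,\dots,J$, where $J=K(n-m+1)$. Let $i(j)$ be the time of iteration $j$. Put $\ell_J:=u$ and $\ell_{j-1}:=B_{i(j)}\ell_j$. Since the $B_i$ are symmetric,

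$$u^T\hat w_n=\ell_0^T\hat w_{m-1}+\mu\sum_{j=1}^J\ell_j^Tb_{i(j)}-\tau\sum_{j=1}^J\ell_j^Ts^{(j)},\qquad \|s^{(j)}\|_\infty\le1 .$$

On $\mathcal A_n$, each $\ell_j$ lies in $\pm\mathcal C$, and $\alpha_j:=|u^T\ell_j|$ satisfies $\alpha_{j-1}\ge4\alpha_j$. The thresholding term is thus at most $2\tau\sqrt M\alpha_1$ in absolute value.

The other terms are affine in $\eta_m$. By (10), the coefficient of $\eta_m$ has absolute value at least

$$\mu\sqrt MA_m\alpha_1(0.87-1.13/3)\ge c\,\alpha_1 .$$

Condition on everything except $\eta_m$. As $\eta_m$ is Gaussian, $|u^Te_n|\ge\alpha_1\ge4^{J-1}$ with conditional probability at least $c$. By (9),

$$\mathbb E\|e_n\|^2\ge c\big(16^K\exp(-2K-\tfrac12)\big)^n\ge c\,(1.3)^n .\qquad□$$

### D. PROOF OF PROPOSITION 3.4

We show that the linear part of the recursion expands volume, and then that thresholding cannot hold it back.

**LEMMA D.1.** *Under the hypotheses of Proposition 3.4, $\log|\det B_n|$ is integrable and has positive mean.*

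PROOF. Let $a:=\mu M\in[13,M]$. In Lemma B.1, each $\nu_k$ is $\|y\|^2$ times a function of $y/\|y\|$. The variable $\log\|y\|^2$ is independent of $y/\|y\|$ and has density $O(\sqrt M)$. So with probability at least $1-M^{-4}$, the conclusions of that lemma hold and $|1-\mu\nu_k|\ge2M^{-6}$ for all $k$. We work on this event.

Call $k$ *resonant* if $|1-a\lambda^k|\le M^{-0.02}$. There are at most $1+3NM^{-0.02}$ such indices. Each contributes at least $-6\log M$ to $\log|\det B_n|$. Since $N\ge\log^2M$, their total contribution is at least $-o(N)$.

Every other $k<M$ contributes $\log|1-a\lambda^k|$, with error $O(M^{-0.02})$ if $k<P$ and $O(M^{-7})$ otherwise. These errors total $o(N)$.

Let $F(s):=\log\max\{|1-s|,M^{-0.02}\}$, which has variation $O(\log M)$ on $[0,a]$. The values $F(a\lambda^k)$ are negative for resonant $k$ and for $k\ge M$. Comparing a sum with an integral in the variable $\log s$ gives

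$$\log|\det B_n|\ge\sum_{k\ge0}F(a\lambda^k)-o(N)\ge\frac1{\log(1/\lambda)}\int_0^a\frac{\log|1-s|}s\,ds-o(N).$$

The integral increases for $a\ge2$. By the inversion formula for the dilogarithm, its value at $a=13$ is

$$\tfrac12\log^213-\tfrac{\pi^2}3+\mathrm{Li}_2(1/13)>0.075 .$$

Thus $\log|\det B_n|\ge0.07N$ with probability at least $1-M^{-4}$.

In particular, $\|\det B_n\|_{L^2}\ge1$. The determinant has degree at most $2M$ in the inputs, so Carbery–Wright gives $\|\log^-|\det B_n|\|_{L^2}=O(M\log M)$. By Cauchy–Schwarz, the exceptional event lowers the mean by $O(M^{-1}\log M)$. □

Since $\|B_n^{-1}\|\le\|B_n\|^{M-1}/|\det B_n|$, both $\log^+\|B_n\|$ and $\log^+\|B_n^{-1}\|$ are integrable. The sequence $B_n$ is stationary and ergodic, so the multiplicative ergodic theorem [12] applies. It gives the almost sure limit

$$\chi:=\lim_{n\to\infty}\frac1n\log\|B_n^K\cdots B_1^K\|\ge\frac KM\,\mathbb E\log|\det B_0|>0 .$$

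For the inverse transposes $B_n^{-K}$, the smallest exponent is $-\chi$. The theorem therefore gives a nonzero space $\mathcal L$ of sequences $(\ell_n)_{n\in\mathbb Z}$ such that

$$\ell_{n-1}=B_n^K\ell_n,\qquad \lim_{n\to\infty}n^{-1}\log\|\ell_n\|=-\chi\quad(\ell\ne0).$$

This space is a measurable, shift-covariant function of the inputs.

Write $Q_n:=\sum_{j=0}^{K-1}B_n^j$. Then

$$\hat w_n=B_n^K\hat w_{n-1}+\mu Q_nb_n+\zeta_n,\qquad \|\zeta_n\|\le\bar\zeta_n:=\tau\sqrt M\sum_{j=0}^{K-1}\|B_n\|^j .$$

By Borel–Cantelli, $C_n$, $b_n$ and $w_n$ grow subexponentially. Hence, for $\ell\in\mathcal L$ and every $m\ge1$,

$$Z(\ell):=\lim_{n\to\infty}\ell_n^T\hat w_n=\ell_{m-1}^T\hat w_{m-1}+\sum_{i\ge m}\ell_i^T(\mu Q_ib_i+\zeta_i). \tag{11}$$

If some $Z(\ell)\ne0$, then $\|e_n\|\ge\exp(\chi n-o(n))$. It suffices to prove that $\mathbb P(Z\equiv0)=0$.

The terms $\zeta_i$ contribute at most $\omega_m(\ell):=\sum_{i\ge m}\|\ell_i\|(1+\bar\zeta_i)$ to (11). The rest is affine in $\eta_m$, with coefficient

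$$c_m(\ell):=\mathbf x_m^T\psi_m,\qquad \psi_m:=\mu\sum_{i\ge m}\lambda^{i-m}Q_i\ell_i .$$

The next lemma shows that the noise reaches the expanding directions.

**LEMMA D.2.** *Almost surely, if $\ell\in\mathcal L$ and $c_m(\ell)=0$ for all $m$, then $\ell=0$.*

PROOF. From $B_m^K=I-\mu C_mQ_m$ we obtain $\ell_{m-1}-\ell_m=-C_m(\psi_m-\lambda\psi_{m+1})$. Since $c_{m+1}=0$, we also have $C_{m+1}\psi_{m+1}=\lambda C_m\psi_{m+1}$. So $\ell_{m-1}+C_m\psi_m$ does not depend on $m$. It tends to zero, and hence $\ell_m=-\lambda C_m\psi_{m+1}$. Therefore

$$\psi_m=\lambda\psi_{m+1}+\mu Q_m\ell_m=\lambda B_m^K\psi_{m+1}.$$

Iterating gives $\|\psi_m\|\le\lambda^{n-m+1}\|B_m^K\cdots B_n^K\|\,\|\psi_{n+1}\|$. The last two factors are at most $\exp(\chi n+o(n))$ and $\exp(-\chi n+o(n))$. As $\lambda<1$, we get $\psi=0$, and so $\ell=0$. □

The sequence $R_m:=\sup_{\ell\ne0}|c_m(\ell)|/\omega_m(\ell)$ is stationary and ergodic. By Lemma D.2 it is not almost surely zero. So for some constant $r_0>0$, almost surely $R_m>r_0$ for infinitely many $m\ge1$.

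Let $\mathcal F_m$ be generated by all inputs, the whole channel, and $(\eta_i)_{i\le m}$. By (11), on $\{R_m>r_0\}$,

$$\mathbb P(Z\equiv0\mid\mathcal F_{m-1})\le\mathbb P(|\eta_0|\le1/r_0)<1 .$$

By Lévy's zero-one law, the left side converges to the indicator of $\{Z\equiv0\}$. That indicator is therefore zero almost surely. □

### E. PROOF OF PROPOSITION 3.5

If $N\le M^{3/5}$ and $\mu\ge13/M$, Proposition 3.4 applies. Assume otherwise.

Choose a tap $j$ with $\Delta_{jj}\ge q/L$. As $n\to\infty$, with probability tending to one, $w_{i,j}$ has constant sign and absolute value above $\sqrt{rq}$ for $n\le i\le n+T$. If also $\mathcal E_i\le r$ throughout this window, then $s_j$ in (1) is constantly $1$ or constantly $-1$.

Summing coordinate $j$ of (1) over $n<i\le n+T$ then gives $|F\pm T\tau|\le W$ for one of the two signs, where

$$F:=\sum_i(\delta_{i,j}-\mu g_{i,j}),\qquad W:=2\sqrt{rq}+\mu\sum_i\|(C_i)_{j,\cdot}\|\,(\sqrt{rq}+\|\delta_i\|).$$

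Let $\Xi:=1+\mu^2T^2N(M+N)$. By (6), $\mathbb EW=O(\sqrt{rq\,\Xi})$.

By (2), the conditional mean of $F$ given the channel is $\sum_i(\delta_{i,j}+\mu N\bar\delta_{i,j})$. All its coefficients are nonnegative, so $\mathrm{Var}\,F\ge T\Delta_{jj}$. There are two cases.

- If $N\le M^{3/5}$, then $\mu<13/M$ and $\Xi=O(1)$.
- If $N>M^{3/5}$, then for $k\le n$ the coefficient of $\delta_{k,j}$ is at least $\frac12\mu NT\lambda^{n-k}$. Hence $\mathrm{Var}\,F\ge\Delta_{jj}(T+\mu^2T^2N^3/8)$. Also $N^2/(M+N)\ge M^{1/5}/2$.

In both cases, $\mathrm{Var}\,F\ge c\,(q/L)M^{1/5}\,\Xi$ for an absolute $c>0$. Thus $\mathbb EW=o(\sqrt{\mathrm{Var}\,F})$.

The polynomials $F\pm T\tau$ have degree at most three and $L^2$ norm at least $\sqrt{\mathrm{Var}\,F}$. Carbery–Wright and Markov's inequality give $\mathbb P(|F\pm T\tau|\le W)=o(1)$ for both signs, uniformly in $n$. □
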